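# The Exact Region of Guaranteed Solvability for the Finite-Horizon Two-Parameter $H_2/H_\infty$ Nash Game in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon Nash game with indices $\gamma^2\|v\|^2-\|z\|^2$ and $\|z\|^2-\rho^2\|v\|^2$ for linear difference systems on separable Hilbert spaces, with bounded coefficients and independent multiplicative noise. Equilibria are subgame-perfect bounded linear feedbacks. For $0<\sigma<\gamma$, we prove that every plant with optimal $H_\infty$ level at most $\sigma$ has an equilibrium if and only if $\sigma\le\rho\le\gamma$. The same condition is necessary and sufficient for every such plant to have at most one. When it fails, there are open sets of plants with no equilibrium and, in infinite dimensions, open sets with a continuum of equilibria, caused by a nonzero Fredholm index. We also construct one time-invariant system on $\ell^2$, of optimal level $1$, that is uniquely solvable on all horizons exactly when $\gamma>1$ and $1\le\rho\le\gamma$. For $\sigma<\rho\le\gamma$, the worst-case ratio of the controller's equilibrium cost to the optimal $H_2$ cost is $\rho^2/(\rho^2-\sigma^2)$, whatever the value of $\gamma$.

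## 1. Introduction

The game approach to mixed $H_2/H_\infty$ control, due to Limebeer, Anderson and Hendel (1994), treats the disturbance $v$ and the control $u$ as players with different objectives. Li, Hou, Zhang and Deng (2026) developed it for stochastic difference systems in Hilbert spaces. In their formulation, $v$ and $u$ respectively minimize
$$
J_1=\gamma^2\|v\|^2-\|z\|^2,\qquad J_2=\|z\|^2-\rho^2\|v\|^2, \tag{1}
$$
where $z$ is the controlled output. Taking $\rho=\gamma$ gives $H_\infty$ control, and taking $\rho=0$ gives the mixed design. For related finite-dimensional formulations, see Sweriduk and Calise (1997) and Zhang, Xie and Chen (2017).

Li et al. describe the equilibria by coupled backward Riccati operator equations. On the diagonal $\rho=\gamma$, these are solvable exactly when $\gamma$ exceeds the optimal $H_\infty$ level $\gamma_*$. This paper asks about the rest of the parameter plane: *for which pairs $(\gamma,\rho)$ does a bound on $\gamma_*$ alone guarantee that an equilibrium exists, or that it is unique?* A guarantee for Hilbert space models has to be independent of the dimension.

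The existence results known to us use other information. In discrete time, the standard criterion is that a matrix coupling the players' gains be invertible at every step (Başar and Olsder, 1999). It is checked during the recursion or assumed, as in Salizzoni, Hall and Kamgarpour (2025). In continuous time, Freiling, Jank and Abou-Kandil (1996) obtained sufficient conditions by comparison with uncoupled equations, and our existence proof also uses comparison. For continuous-time Hilbert space systems with $\rho=0$, Shen, Zhang, Meng and Tang (2026) proved solvability on short intervals, and on all horizons for a particular heat equation. They leave general global solvability as a hypothesis.

Our contributions are the following.

- If $\gamma_*\le\rho\le\gamma$ and $\gamma>\gamma_*$, the game has exactly one subgame-perfect linear feedback equilibrium, in any dimension and on any finite horizon (Theorem 1). We call this set of parameters the *wedge*.
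- As a guarantee over all plants, the wedge cannot be enlarged. Outside it, existence and uniqueness each fail on an open set of plants, and the coupling operator can have any nonzero Fredholm index (Theorem 2). One time-invariant system on $\ell^2$ is uniquely solvable on all horizons only in its wedge (Theorem 3).
- Over plants with $\gamma_*\le\sigma<\rho\le\gamma$, the sharp factor between the equilibrium value of $J_2$ and the optimal $H_2$ cost is $\rho^2/(\rho^2-\sigma^2)$ (Theorem 4).

For the negative results we prescribe the strategies first, and then find an arbitrarily small state cost for which they form an equilibrium. The construction uses nearly self-adjoint nilpotent matrices, which are classical in the study of triangular truncation (Kwapień and Pełczyński, 1970; Kahan, 1973). Two earlier ideas are related. Gardner and Cruz (1978) showed that neglected fast dynamics can change a feedback Nash solution. Onatski (2006) used a winding number to decide existence and uniqueness in rational expectations models.

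Section 2 formulates the game and Section 3 proves solvability. Section 4 gives the construction, and Section 5 derives the sharpness results from it. Section 6 concludes. One matrix lemma is proved in the Appendix.

## 2. Notations and the Game Formulation

Let $H,U,V$ and the output space be real separable Hilbert spaces. The bounded operators from $H$ to $U$ form the space $\mathcal L(H,U)$. We write $T>0$ if $T\ge\vartheta I$ for some $\vartheta>0$. For $k=0,\dots,N$, consider
$$
\begin{aligned}
x(k+1)={}&A(k)x(k)+B_1(k)v(k)+B_2(k)u(k)\\
&+\big(C(k)x(k)+D_1(k)v(k)+D_2(k)u(k)\big)\omega(k),\\
z(k)={}&\big(\overline C(k)x(k),\,u(k)\big),
\end{aligned}\tag{2}
$$
with $x(k)\in H$, $u(k)\in U$, $v(k)\in V$ and bounded coefficients. The real variables $\omega(k)$ are independent, with mean zero and variance one. Admissible inputs at time $k$ are square integrable functions of $\omega(0),\dots,\omega(k-1)$. For a sequence, $\|z\|^2=\sum_k\mathbb E\|z(k)\|^2$. The parameters satisfy $\gamma>0$ and $\rho\ge0$.

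A *plant* consists of the spaces, the horizon and the coefficients. It is *deterministic* if $C=D_1=D_2=0$. Neighbourhoods of a plant are taken in the operator norms of all coefficients, including the noise coefficients, with the spaces and horizon fixed.

For a bounded feedback $u(k)=K(k)x(k)$ and $x(0)=0$, let $\mathbb L_K$ be the map $v\mapsto z$. The optimal $H_\infty$ level is
$$
\gamma_*=\inf_K\|\mathbb L_K\|\le\|\mathbb L_0\|.
$$
The optimal $H_2$ cost $\langle P(k)x,x\rangle$ is the minimum of $\|z\|^2$ over $u$, starting from $x(k)=x$ with $v=0$. This minimum is attained and is a bounded quadratic form (Li et al., 2026, Corollary 1).

**Definition 1.** An *equilibrium* is a pair of sequences of bounded gains $(K_1,K_2)$ such that the following holds for every initial time and state. When $u=K_2x$, the feedback $v=K_1x$ minimizes $J_1$ over admissible $v$. When $v=K_1x$, the feedback $u=K_2x$ minimizes $J_2$ over admissible $u$.

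Fix $k$. Let $\mathbf A=\binom AC$ and $\mathbf B_i=\binom{B_i}{D_i}$, which map into $H\times H$, and let $\hat T=T\oplus T$. Put
$$
h_\lambda[T](x,u,v)=\|\overline Cx\|^2+\|u\|^2-\lambda^2\|v\|^2+\langle\hat T\zeta,\zeta\rangle,\qquad \zeta=\mathbf Ax+\mathbf B_1v+\mathbf B_2u.
$$
For any pair of gains, the values of $-J_1$ and $J_2$ from time $k$ are given by self-adjoint operators $X(k)$ and $Y(k)$. They satisfy $X(N+1)=Y(N+1)=0$ and
$$
\begin{aligned}
\langle X(k)x,x\rangle&=h_\gamma[X(k+1)](x,K_2x,K_1x),\\
\langle Y(k)x,x\rangle&=h_\rho[Y(k+1)](x,K_2x,K_1x).
\end{aligned}\tag{3}
$$
With $X=X(k+1)$ and $Y=Y(k+1)$, define
$$
\mathcal R_1=\gamma^2I-\mathbf B_1^*\hat X\mathbf B_1,\qquad
\mathcal R_2=I+\mathbf B_2^*\hat Y\mathbf B_2,\qquad
\mathcal M=\begin{pmatrix}\mathcal R_2&\mathbf B_2^*\hat Y\mathbf B_1\\-\mathbf B_1^*\hat X\mathbf B_2&\mathcal R_1\end{pmatrix}.
$$
We call $\mathcal M=\mathcal M(k)$ the *coupling operator*. The next lemma is the usual dynamic programming criterion.

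**Lemma 1.** *A pair of gains is an equilibrium if and only if, at every step, $\mathcal R_1\ge0$, $\mathcal R_2\ge0$ and*
$$
\mathcal M\binom{K_2}{K_1}=\binom{-\mathbf B_2^*\hat Y\mathbf A}{\mathbf B_1^*\hat X\mathbf A}. \tag{4}
$$

*Proof.* The conditions say that $K_1x$ maximizes $h_\gamma[X](x,K_2x,\cdot)$ and $K_2x$ minimizes $h_\rho[Y](x,\cdot,K_1x)$. They are necessary because a player may deviate at the initial step only. Conversely, if they hold and $u=K_2x$, telescoping gives
$$
J_1=-\langle X(k)x,x\rangle+\sum_{j\ge k}\mathbb E\langle\mathcal R_1(j)w(j),w(j)\rangle,\qquad w=v-K_1x. \tag{5}
$$
The analogous identity holds for $J_2$. ∎

With $\mathcal R_1,\mathcal R_2>0$, equations (3)–(4) are the coupled Riccati equations of Li et al., for $P_1=-X$ and $P_2=Y$.

**Definition 2.** An equilibrium is *regular* if, at every step, $\mathcal R_1>0$, $\mathcal R_2>0$ and $\mathcal M$ has a bounded inverse.

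Backward induction in (3)–(4) gives two facts.

- **(R1)** If the game from time $k$ on has a regular equilibrium, every equilibrium agrees with it from time $k$ on.
- **(R2)** A regular equilibrium persists under small changes of the coefficients and of $(\gamma,\rho)$, and depends smoothly on them. The same holds for terminal weights $X(N+1),Y(N+1)$, when these are included in the indices.

**Remark 1.** In constructions we let the state space vary with $k$. To recover the form (2), embed these spaces in a common one and extend the coefficients by zero. A regular equilibrium extends by zero, and $\mathcal R_1,\mathcal R_2,\mathcal M$ do not change.

## 3. Solvability inside the Wedge

The coupling operator is not self-adjoint, and positivity of its diagonal entries does not make it invertible. An ordering of the value operators, with a bound on the larger one, is enough.

**Lemma 2.** *Let $\rho\le\gamma$. Suppose that $X=X(k+1)$ and $Y=Y(k+1)$ satisfy*
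$$
0\le X\le Y,\qquad \|\mathbf B_1^*\hat Y\mathbf B_1\|<\gamma^2.
$$
*Then $\mathcal R_1,\mathcal R_2>0$ and $\mathcal M$ is invertible. The solution of (3)–(4) satisfies $0\le X(k)\le Y(k)$.*

*Proof.* The sign conditions are immediate. The Schur complement of $\mathcal R_2$ in $\mathcal M$ is
$$
\gamma^2I-\mathbf B_1^*\hat X\Pi\mathbf B_1,\qquad \Pi=I-\mathbf B_2\mathcal R_2^{-1}\mathbf B_2^*\hat Y.
$$
We have $\Pi\zeta=\zeta+\mathbf B_2u$, where $u$ minimizes $\|u\|^2+\|\hat Y^{1/2}(\zeta+\mathbf B_2u)\|^2$. Comparison with $u=0$ gives $\|\hat Y^{1/2}\Pi\zeta\|\le\|\hat Y^{1/2}\zeta\|$. Since $0\le X\le Y$,
$$
\|\mathbf B_1^*\hat X\Pi\mathbf B_1\|
\le\|\hat X^{1/2}\mathbf B_1\|\,\|\hat X^{1/2}\Pi\mathbf B_1\|
\le\|\hat Y^{1/2}\mathbf B_1\|^2<\gamma^2.
$$
Hence $\mathcal M$ is invertible. Next, $\langle X(k)x,x\rangle\ge h_\gamma[X](x,K_2x,0)\ge0$. Finally, $h_\gamma[X]\le h_\rho[Y]$ pointwise, so $X(k)\le Y(k)$. ∎

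**Theorem 1.** *Suppose that $\gamma_*\le\rho\le\gamma$ and $\gamma>\gamma_*$. Then the game has exactly one equilibrium. It is regular, $\|\mathbb L_{K_2}\|<\gamma$, and $P(k)\le X(k)\le Y(k)$. If $\rho>\gamma_*$, then also*
$$
Y(k)\le\frac{\rho^2}{\rho^2-\gamma_*^2}\,P(k). \tag{6}
$$

*Proof.* First let $\rho>\gamma_*$, and choose $K$ with $\tau=\|\mathbb L_K\|<\rho$. Consider the bounded real recursion
$$
\Phi(N+1)=0,\qquad \langle\Phi(k)x,x\rangle=\max_v h_\rho[\Phi(k+1)](x,K(k)x,v).
$$
We check that it is well defined and that
$$
\mathbf B_1^*\hat\Phi(k+1)\mathbf B_1\le\tau^2I. \tag{7}
$$
Suppose $\Phi(k+1)$ has been constructed. Starting from the zero state, apply a vector $v_0$ at time $k$ and the maximizing feedbacks afterwards. Then
$$
\langle\mathbf B_1^*\hat\Phi(k+1)\mathbf B_1v_0,v_0\rangle-\rho^2\|v_0\|^2
=\|z\|^2-\rho^2\|v\|^2\le(\tau^2-\rho^2)\|v_0\|^2.
$$
This proves (7). The maximum defining $\Phi(k)$ is therefore attained by a bounded feedback.

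Now assume $0\le X(k+1)\le Y(k+1)\le\Phi(k+1)$. By (7), Lemma 2 applies at step $k$. Since $K_2x$ is a minimizer,
$$
\langle Y(k)x,x\rangle\le h_\rho[\Phi(k+1)](x,Kx,K_1x)\le\langle\Phi(k)x,x\rangle.
$$
Induction gives a regular equilibrium, with $\|\mathbf B_1^*\hat Y(k+1)\mathbf B_1\|\le\rho^2$ at every step.

Next let $\rho=\gamma_*<\gamma$, and suppose the game from time $k+1$ on has a regular equilibrium. By (R1) and (R2), its value operators are the limits of those for $\rho'\downarrow\rho$. Thus $0\le X(k+1)\le Y(k+1)$ and $\|\mathbf B_1^*\hat Y(k+1)\mathbf B_1\|\le\rho^2<\gamma^2$. Lemma 2 extends the equilibrium to time $k$.

In both cases uniqueness follows from (R1). In (5) with $x(0)=0$, the sequence $v$ is a bounded linear function of $w$. Hence $J_1\ge\vartheta\|v\|^2$ for some $\vartheta>0$, which gives $\|\mathbb L_{K_2}\|<\gamma$. The deviation $v=0$ gives $X(k)\ge P(k)$.

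To prove (6), let $(x^0,u^0,z^0)$ be the $H_2$-optimal process from $x(k)=x$. Against $v=K_1x$, use the admissible control $u=u^0+K(x-x^0)$. By linearity $z=z^0+\mathbb L_Kv$, so
$$
\langle Y(k)x,x\rangle\le(\|z^0\|+\tau\|v\|)^2-\rho^2\|v\|^2\le\frac{\rho^2}{\rho^2-\tau^2}\|z^0\|^2.
$$
Let $\tau$ tend to $\gamma_*$. ∎

**Example 1.** In Example 4 of Li et al., $N=1$, $H=\ell^2$, $A=C=\frac12I$, and $\overline C$ is the right shift. Each of $B_1,B_2,D_1,D_2$ places a scalar input in the first coordinate. Here $\gamma_*=\sqrt2$, $X(1)=Y(1)=I$, and
$$
\mathcal M(0)=\begin{pmatrix}3&2\\-2&\gamma^2-2\end{pmatrix}.
$$
There is a regular equilibrium for every $\gamma>\sqrt2$ and every $\rho$. An individual plant can therefore be solvable far outside its wedge. The rest of the paper shows that this cannot be guaranteed from $\gamma_*$ alone.

## 4. Small Costs with Prescribed Equilibrium Reactions

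In this section plants are deterministic, $U=\mathbb R$ and $V=\mathbb R^2$. On the space $\mathbb R^3$ of pairs $(u,v)$, let $\pi_u,\pi_v$ be the two projections, and let
$$
G_\lambda=\operatorname{diag}(1,-\lambda^2,-\lambda^2).
$$
The same symbols denote their block diagonal extensions to $\mathbb R^n\otimes\mathbb R^3$. For a matrix $\Theta$ on either space, put
$$
\Theta^\sharp=G_\rho\Theta\pi_u+G_\gamma\Theta\pi_v.
$$

**Definition 3.** A $3\times3$ matrix is *reachable* if it is the endpoint of a continuous, piecewise $C^1$ path $\Theta(t)$ starting at $I$, along which $\Theta$ and $\Theta^\sharp$ are invertible and $(\Theta^\sharp)^*\Theta'$ is skew-symmetric.

Each column of a reachable matrix will describe the total change in $(u,v)$ caused by one slowly varying deviation, including all later reactions. We realize these reactions using the $n\times n$ matrix
$$
S_{ij}=\begin{cases}\dfrac1{\ell\,(i-j)},&i>j,\\[4pt]0,&i\le j,\end{cases}
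\qquad \ell=\sum_{j=1}^{n-1}\frac1j.
$$
Let $S_0=(S+S^*)/2$ and $e=n^{-1/2}(1,\dots,1)$. For a matrix polynomial $f(t)=\sum t^jf_j$, write $f(S)=\sum S^j\otimes f_j$.

**Lemma 3.** *Let $f,g$ be fixed $3\times3$ matrix polynomials. As $n\to\infty$, the following hold in norm.*

*(a) $f(S)=f(S_0)+o(1)$, and $\|S_0\|\le1$.*

*(b) $f(S)^*(e\otimes y)=e\otimes f(1)^*y+o(1)$ for each $y\in\mathbb R^3$.*

*(c) The block diagonal part of $f(S)^*g(S)$ is $I\otimes f(0)^*g(0)+o(1)$. Its strictly lower block triangular part is $\psi(S)+o(1)$, where $\psi(t)=\int_0^tf(r)^*g'(r)\,dr$.*

*Proof.* See the Appendix. ∎

A *block* is specified by an integer $n$, a matrix $W\ge0$ on $\mathbb R^n\otimes\mathbb R^3$ and a unit vector $\beta$ in that space. It is the following plant with scalar initial state $\chi$.

- For $n$ steps it keeps $\chi$ and stores its inputs $\xi=(\xi_1,\dots,\xi_n)$, where $\xi_k\in\mathbb R^3$. These steps have no state output.
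- In one further step, whose inputs do not act on the state, it has state output $W^{1/2}\xi$ and moves to the scalar state $\chi+\langle\beta,\xi\rangle$.

We give this last state scalar terminal weights $(X,Y)$. The equilibrium values for $\chi=1$ are denoted by $(X^-,Y^-)$.

**Proposition 1.** *Let $\overline\Theta$ be reachable and let $b\in\mathbb R^3$ be a unit vector. Define $\bar\xi=\bar\xi(X,Y)$ by*
$$
(\overline\Theta^\sharp)^*\bar\xi=-(Y\pi_u+X\pi_v)\overline\Theta^*b, \tag{8}
$$
*and define the quadratic forms*
$$
q_1(X,Y)=\langle G_\gamma\bar\xi,\bar\xi\rangle+2X\langle b,\bar\xi\rangle,\qquad
q_2(X,Y)=\langle G_\rho\bar\xi,\bar\xi\rangle+2Y\langle b,\bar\xi\rangle.
$$
*For every $\varepsilon>0$ there are a block with $\|W\|\le\varepsilon$ and a number $\delta>0$ such that, for $|(X,Y)|\le\delta$, the block has a regular equilibrium and*
$$
|X^--X-q_1|+|Y^--Y-q_2|\le\varepsilon(X^2+Y^2). \tag{9}
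$$

*Proof.* **Step 1: the cost.** Parametrize the path by $[0,1]$ and extend it by $I$ on $[-1,0]$. Approximate its derivative in $L^1[-1,1]$ by a polynomial and integrate from $0$. This gives a polynomial $\Theta(t)$ with $\Theta(0)=I$ that is uniformly close to the path. The function
$$
\psi(t)=\int_0^t(\Theta^\sharp)^*\Theta'\,dr
$$
is then uniformly close to a skew-symmetric one on $[-1,1]$.

Call a quantity *negligible* if it can be made arbitrarily small by first choosing the approximation and then taking $n$ large.

Put $\boldsymbol\Theta=\Theta(S)$. It is block lower triangular, with identity diagonal blocks. By Lemma 3(a) and diagonalization of $S_0$, for good approximations and large $n$ the norms of $\boldsymbol\Theta$, $\boldsymbol\Theta^{-1}$ and $(\boldsymbol\Theta^\sharp)^{-1}$ have a bound depending only on the original path.

Let $E$ be the strictly lower block triangular part of $(\boldsymbol\Theta^\sharp)^*\boldsymbol\Theta$. By Lemma 3, $E=\psi(S_0)+o(1)$. Hence $\kappa=\|E+E^*\|$ is negligible, although $E$ need not be. Define
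$$
W=(\boldsymbol\Theta^{-1})^*(\kappa I-E-E^*)\boldsymbol\Theta^{-1},\qquad \beta=e\otimes b.
$$
Then $W\ge0$ and $\|W\|$ is negligible.

**Step 2: zero terminal weights.** In this case
$$
-J_1=\langle(G_\gamma+W)\xi,\xi\rangle,\qquad J_2=\langle(G_\rho+W)\xi,\xi\rangle.
$$
Substitute $\xi=\boldsymbol\Theta w$. Then $w_k$ equals $\xi_k$ minus a linear function of the stored inputs, so the rules $w_k=0$ define a pair of feedbacks. Consider
$$
\begin{aligned}
\mathcal N&=\pi_u\boldsymbol\Theta^*(G_\rho+W)\boldsymbol\Theta+\pi_v\boldsymbol\Theta^*(G_\gamma+W)\boldsymbol\Theta\\
&=(\boldsymbol\Theta^\sharp)^*\boldsymbol\Theta+\kappa I-E-E^*.
\end{aligned}
$$
If $w_j=0$ for $j>k$, the two players' stationarity conditions at step $k$ read $\sum_{j\le k}\mathcal N_{kj}w_j=0$. By the definition of $E$, the matrix $\mathcal N$ is exactly block upper triangular. Thus $w_k=0$ satisfies these conditions at every state.

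The coupling operator at this step is $\operatorname{diag}(1,-1,-1)\,\mathcal N_{kk}$. By Lemma 3(c), it differs negligibly from $\operatorname{diag}(1,\gamma^2,\gamma^2)$, uniformly in $k$. The feedbacks therefore form a regular equilibrium.

**Step 3: small terminal weights.** Fix the block. By (R2), it has a regular equilibrium for small $(X,Y)$, depending smoothly on them. For $\chi=1$, write $\xi=\xi^\circ+\boldsymbol\Theta_{X,Y}w$, where $w$ collects the deviations from the equilibrium feedbacks. At $(X,Y)=0$ we have $\xi^\circ=0$ and $\boldsymbol\Theta_{0,0}=\boldsymbol\Theta$.

Put $\chi^+=1+\langle\beta,\xi^\circ\rangle$. Stationarity under one-step deviations gives
$$
\pi_u\boldsymbol\Theta_{X,Y}^*\big[(G_\rho+W)\xi^\circ+Y\chi^+\beta\big]
+\pi_v\boldsymbol\Theta_{X,Y}^*\big[(G_\gamma+W)\xi^\circ+X\chi^+\beta\big]=0.
$$
Consequently $\xi^\circ=\xi^1+O(|(X,Y)|^2)$, where the linear term solves
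$$
\big((\boldsymbol\Theta^\sharp)^*+\boldsymbol\Theta^*W\big)\xi^1=-(Y\pi_u+X\pi_v)\boldsymbol\Theta^*\beta. \tag{10}
$$
By (8) and Lemma 3(b), the vector $e\otimes\bar\xi$ solves (10) up to a negligible multiple of $|(X,Y)|$. The inverse of the matrix on the left is bounded by Step 1. So the linear map $(X,Y)\mapsto\xi^1-e\otimes\bar\xi$ has negligible norm.

Finally,
$$
X^-=X+\langle(G_\gamma+W)\xi^1,\xi^1\rangle+2X\langle\beta,\xi^1\rangle+O(|(X,Y)|^3),
$$
and likewise for $Y^-$, with $G_\rho$ and $Y$. The quadratic terms differ negligibly from $q_1$ and $q_2$. Choose the block first and then $\delta$ to obtain (9). ∎

It remains to find useful reachable matrices. Let
$$
\Theta[s,p]=\begin{pmatrix}\cosh\rho s&\gamma\sinh\gamma p&0\\ \rho^{-1}\sinh\rho s&\cosh\gamma p&0\\0&0&1\end{pmatrix},\qquad
F=\frac{\tanh\rho s}{\rho},\qquad L=\gamma\tanh\gamma p.
$$
When $\rho=0$, both $\rho^{-1}\sinh\rho s$ and $F$ mean $s$. Let $R_\alpha=e^{\alpha\Omega}$ rotate the $v$-plane through the angle $\alpha$ and fix the $u$-axis.

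**Lemma 4.** *(a) Let $\rho>\gamma$, and define $p_1>0$ by $\rho\tanh(\gamma p_1)\tanh(\rho p_1)=\gamma$. Then $\Theta[p,p]$ is reachable for $0<p<p_1$.*

*(b) Let $\rho<\gamma$. For every $s>0$, the matrix $R_\alpha\Theta[s,0]$ is reachable for some $\alpha$.*

*Proof.* We use two moves. The first increases $s$ and $p$ at unit speed. Along it, the only nonzero entries of $(\Theta^\sharp)^*\Theta'$ are the $(1,2)$ entry
$$
\gamma^2\cosh\rho s\cosh\gamma p-\gamma\rho\sinh\rho s\sinh\gamma p
$$
and its negative in position $(2,1)$. The matrices $\Theta$ and $\Theta^\sharp$ are invertible when $LF\ne1$ and $\rho^2LF\ne\gamma^2$, respectively. This proves (a).

The second move is
$$
\Theta(t)=R_{\rho^2t}\Theta[s,p]\pi_u+R_{\gamma^2t}\Theta[s,p]\pi_v.
$$
It satisfies $\Theta'=-\Omega\Theta^\sharp$, so $(\Theta^\sharp)^*\Theta'$ is again skew-symmetric. Suppose $\rho<\gamma$. At $t=\pi/(\gamma^2-\rho^2)$, the move ends at
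$$
R_{\rho^2t}\,\Theta[s,-p]\,R_\pi.
$$
Multiplying a path on either side by a constant rotation preserves invertibility and the skew-symmetry condition. Up to such factors, the second move therefore replaces $(s,p)$ by $(s,-p)$.

Partition $\Theta$ according to $\mathbb R\times\mathbb R^2$. During both moves, $|\Theta_{21}|/\Theta_{11}=F$ and $|\Theta_{12}\Theta_{22}^{-1}|=|L|$. Since $\rho<\gamma$, Schur complements show that $\Theta$ and $\Theta^\sharp$ remain invertible as long as $|L|F<1$.

Given the target $s$, take $p_0=s/(2j)$, with $j$ even and so large that $\gamma^2p_0s<1$. Raise $p$ from $0$ to $p_0$, reverse its sign, and raise it back to $0$. This cycle increases the first parameter by $2p_0$. Repeat it $j$ times. Throughout, $|L|F\le\gamma^2p_0s<1$, and the right-hand factors cancel because $R_\pi^j=I$. This proves (b). ∎

For $\overline\Theta=R_\alpha\Theta[s,p]$, take $b=R_\alpha(0,1,0)$. The solution of (8) is $\bar\xi=R_\alpha(u,v,0)$, where $u=F(\rho^2v-Y)$ and $\gamma^2v=X+Lu$. Hence
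$$
u=\frac{F(\rho^2X-\gamma^2Y)}{\gamma^2-\rho^2LF},\qquad
q_1=\frac{X^2}{\gamma^2}+\Big(1-\frac{L^2}{\gamma^2}\Big)u^2. \tag{11}
$$
In particular, $q_1$ is positive definite when $s>0$. If $p=0$, then $v=X/\gamma^2$ and
$$
q_2=F^2Y^2+(1-\rho^2F^2)\,v\,(2Y-\rho^2v). \tag{12}
$$

For $\rho\ne\gamma$, define the cone
$$
\mathcal C=\{(X,Y):X\ge0,\ (\gamma-\rho)(Y-X)\ge0\}.
$$

**Lemma 5.** *Let $c,\varepsilon>0$. Suppose that either $\rho>\gamma$, or $\rho<\gamma$ and $c\rho^2<1$. There are a block with $\|W\|\le\varepsilon$ and constants $\delta,c_1>0$ with the following property. If $(X,Y)\in\mathcal C$, $|(X,Y)|\le\delta$ and $X>0$, then the block has a regular equilibrium, $(X^-,Y^-)\in\mathcal C$, and*
$$
X^--X\ge c_1\,|(X^--X,\,Y^--Y)|, \tag{13}
$$
$$
\frac1{\max(X^-,Y^-)}\le\frac1{\max(X,Y)}-c. \tag{14}
$$

*Proof.* If $\rho>\gamma$, then on $\mathcal C$ we have $\max(X,Y)=X$ and $\rho^2X-\gamma^2Y\ge(\rho^2-\gamma^2)X$. In Lemma 4(a), let $p\uparrow p_1$. The denominator in (11) tends to zero, while $F$ and $1-L^2/\gamma^2$ have positive limits. We can therefore arrange that $q_1\ge2cX^2$ on $\mathcal C$.

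If $\rho<\gamma$, then $0\le X\le Y$ on $\mathcal C$. Since $c\rho^2<1$, Lemma 4(b) allows us to choose $F^2>c$. By (12), $q_2\ge F^2Y^2$ on $\mathcal C$.

Fix the reachable matrix and apply Proposition 1 with a sufficiently small error. In the first case the error is absorbed using positive definiteness of $q_1$. In the second it is absorbed using $X^2+Y^2\le2Y^2$. Writing $\mu=\max(X,Y)$, we obtain
$$
\max(X^-,Y^-)\ge\mu+c'\mu^2
$$
for some $c'>c$. This gives (14) after $\delta$ is decreased.

In both cases $X^--X$ is at least a positive multiple of $X^2+Y^2$, and both increments are $O(X^2+Y^2)$. This proves (13). The cone is preserved because $X^-\ge X$ and
$$
Y^--X^-=(Y-X)(\chi^+)^2+(\gamma^2-\rho^2)|\pi_v\xi^\circ|^2.
$$
∎

## 5. Nonexistence, Nonuniqueness and the Sharp $H_2$ Bound

Join $m$ copies of the block in Lemma 5, one after another, and finish with a step whose state output is $\sqrt\eta\,\chi$. We call this plant a *chain*. When $u=0$, the Cauchy–Schwarz inequality gives
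$$
\|z\|\le\sqrt\eta\,|\chi(0)|+\sqrt{\varepsilon+m\eta}\,\|v\|. \tag{15}
$$
Its values $(X_m,Y_m)$ are obtained by iterating $(X,Y)\mapsto(X^-,Y^-)$ from $(\eta,\eta)$. Up to and including the first $m$ with $|(X_m,Y_m)|>\delta$, the chain has a regular equilibrium and
$$
0<\frac1{\max(X_m,Y_m)}\le\frac1\eta-cm. \tag{16}
$$

**Proposition 2.** *Let $0<\sigma<\gamma$ and $\rho\notin[\sigma,\gamma]$. There is $\tau<\sigma$ such that, for every $\Lambda>0$, some finite-dimensional deterministic plant with scalar initial state has a regular equilibrium and satisfies*
$$
X(0)\ge\Lambda,\qquad Y(0)\ne X(0),\qquad \|z\|\le|x(0)|+\tau\|v\|\ \text{ when }u=0.
$$
*It has $U=\mathbb R$, $V=\mathbb R^2$, and coefficients of norm at most $2$.*

*Proof.* Either $\rho>\gamma$ or $\rho<\sigma$, so Lemma 5 permits some $c>\sigma^{-2}$. Choose $\varepsilon\le1$ and $\tau$ with $\sqrt{\varepsilon+1/c}<\tau<\sigma$, and fix the block.

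Let $\eta$ be small. By (16), there is a first $m$ with $|(X_m,Y_m)|>\delta$, and it satisfies $m\eta<1/c$. Summing (13) gives
$$
X_m\ge c_1(\delta-\sqrt2\,\eta).
$$
Use $x=\sqrt\eta\,\chi$ as the scalar coordinate throughout the chain. Then $X(0)=X_m/\eta$, which tends to infinity as $\eta\to0$. The output bound follows from (15), and all coefficients have norm at most $\sqrt{1+\eta}$.

If $X(0)=Y(0)$, prepend the step $x\mapsto x+\theta v_1$, where $v_1$ is the first disturbance coordinate and $\theta>0$ is small. This step is regular, and $v_1=\theta X(0)/(\gamma^2-\theta^2X(0))\neq0$ at $x=1$. The new values differ by $(\gamma^2-\rho^2)v_1^2$. The value $X$ does not decrease, and the gain increases by at most $\theta$, so it stays below $\tau$. ∎

**Theorem 2.** *Let $0<\sigma<\gamma$ and $\rho\notin[\sigma,\gamma]$. Each of the following holds for some deterministic plant with $\|\mathbb L_0\|<\sigma$, and for all nearby plants and parameter pairs.*

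*(a) The state space is finite-dimensional, $U=\mathbb R$, $V=\mathbb R^2$, and there is no equilibrium.*

*(b) For a prescribed integer $j\ne0$, we have $H=U=V=\ell^2$, the game from time $1$ on has a regular equilibrium, $\mathcal R_1(0),\mathcal R_2(0)>0$, and $\mathcal M(0)$ is Fredholm of index $j$. If $j<0$, there is no equilibrium. If $j>0$, the equilibria form an affine space isomorphic to $\mathcal L(H,\mathbb R^j)$.*

*Proof.* (a) Take $\theta=\min\{1,(\sigma-\tau)/2\}$ and $\Lambda>\gamma^2/\theta^2$ in Proposition 2. Prepend the step $x\mapsto x+\theta v_1$. Then $\|\mathbb L_0\|\le\tau+\theta<\sigma$, while $\mathcal R_1(0)$ has a negative eigenvalue. By (R1) and Lemma 1 there is no equilibrium. The negative eigenvalue persists under perturbation by (R2).

(b) Rescale the initial state in Proposition 2 so that its values are $(1,y)$, where $y\ne1$. The output bound becomes $\|z\|\le\Lambda^{-1/2}|x(0)|+\tau\|v\|$.

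From time $1$ on, run two countably infinite families of copies of this plant, with separate inputs and initial states $a_1,a_2\in\ell^2$. Add a state $a_3\in\ell^2$ that is sent to the output at time $1$ and then discarded. This game has a regular equilibrium, with
$$
X(1)=\operatorname{diag}(I,I,I),\qquad Y(1)=\operatorname{diag}(yI,yI,I).
$$

Let $\Gamma$ be the $j$th power of the left shift if $j>0$, and the $|j|$th power of the right shift if $j<0$. It has index $j$, and it is surjective when $j>0$. Since $y\ne1$, there are bounded operators $E_1,E_2$ with
$$
E_1+E_2=\Gamma-I,\qquad yE_1+E_2=I.
$$
For small $t>0$, put $\theta=(\gamma^2-2t^2-t^4)^{1/2}$. Define step $0$, with no state output and with $x,u,v\in\ell^2$, by
$$
a_1=x+\theta v,\qquad a_2=t(v+E_1u),\qquad a_3=t(v+E_2u).
$$
The state and input spaces at each time can be identified with $\ell^2$. Also $\|\mathbb L_0\|\le\tau+\gamma\Lambda^{-1/2}+t$, which is less than $\sigma$ if we first choose $\Lambda$ large and then $t$ small.

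At time $0$, equation (4) is
$$
\begin{pmatrix}\mathcal R_2&t^2I\\-t^2(\Gamma-I)&t^4I\end{pmatrix}\binom{K_2}{K_1}=\binom0{\theta I},\qquad \mathcal R_2=I+O(t^2).
$$
Both sign conditions hold strictly. Eliminating $K_2$ leaves
$$
\Sigma K_1=\Xi,\qquad
\Sigma=t^4\big(I+(\Gamma-I)\mathcal R_2^{-1}\big)=t^4\big(\Gamma+O(t^2)\big),\qquad \Xi=\theta I.
$$
Surjectivity, invertibility and being Fredholm of a given index are open properties in operator norm (Conway, 1990). For small $t$, therefore, $\Sigma$ and $\mathcal M(0)$ have index $j$, and $\Sigma$ is surjective if $j>0$. By (R2), these properties and the invertibility of $\Xi$ persist for nearby plants and parameters.

If $j<0$, then $\Sigma$ is not surjective, so $\Sigma K_1=\Xi$ has no solution. If $j>0$, then $\Sigma$ has a bounded right inverse and a $j$-dimensional kernel. The solutions then form a translate of $\mathcal L(H,\ker\Sigma)$. Lemma 1 and (R1) complete the proof. ∎

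Theorems 1 and 2 together answer the question posed in the Introduction.

**Corollary 1.** *Let $0<\sigma<\gamma$ and $\rho\ge0$. With plants ranging over all dimensions and finite horizons, the following are equivalent.*

1. *$\sigma\le\rho\le\gamma$.*
2. *Every plant with $\gamma_*\le\sigma$ has an equilibrium.*
3. *Every plant with $\gamma_*\le\sigma$ has at most one equilibrium.*
4. *Every plant with $\gamma_*\le\sigma$ is a limit of plants having exactly one equilibrium.*

**Remark 2.** For $j>0$, every equilibrium in Theorem 2(b) solves the coupled Riccati equations with their strict sign conditions. This mechanism requires infinite dimensions: if $\dim V<\infty$ and $\mathcal R_2>0$, then $\mathcal M$ has index zero.

So far the counterexample depends on $(\gamma,\rho)$. In a Hilbert space, one system can serve for all parameters.

**Theorem 3.** *There is a deterministic time-invariant system (2) with $H=U=V=\ell^2$ and $\gamma_*=1$ on every horizon $N\ge1$, for which the game has exactly one equilibrium on every horizon if and only if*
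$$
\gamma>1\quad\text{and}\quad1\le\rho\le\gamma.
$$

*Proof.* Take any pair with $\gamma>1$ and $\rho\notin[1,\gamma]$. The proof of Theorem 2(a) gives a plant with $\|\mathbb L_0\|<1$ and coefficient norms at most $2$ that has no equilibrium near this pair. Countably many of these neighbourhoods cover all such pairs. Call the corresponding plants $\mathcal P_1,\mathcal P_2,\dots$.

Add the scalar plant $\mathcal P_0$ with horizon $1$, $x(1)=x(0)+v(0)$, $\overline C(0)=0$ and $\overline C(1)=1$. It has gain $1$. It has no equilibrium for $\gamma\le1$, since $\gamma^2v^2-(1+v)^2$ is then unbounded below.

Let $N_i$ be the horizon of $\mathcal P_i$. We use the standard shift realization of a time-varying system. Introduce separate variables $x_{i,l},u_{i,l},v_{i,l}$ for $0\le l\le N_i$, with state outputs $\overline C_i(l)x_{i,l}$. Set $x_{i,0}(k+1)=0$ and, for $l<N_i$,
$$
x_{i,l+1}(k+1)=A_i(l)x_{i,l}(k)+B_{1,i}(l)v_{i,l}(k)+B_{2,i}(l)u_{i,l}(k).
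$$
This is a bounded time-invariant system on the Hilbert direct sums.

Variables with the same $i$ and the same $k-l$ form a decoupled copy of $\mathcal P_i$, restricted to a time interval. Hence $\|\mathbb L_0\|\le1$. When $x(0)=0$, the input $v_{0,0}(0)$ appears unchanged in $z(1)$ under every control. Thus $\gamma_*=1$, and Theorem 1 gives unique solvability in the stated region.

Outside that region, some $\mathcal P_i$ has no equilibrium. Suppose the full system has a unique equilibrium on the horizon $N_i$. Changing the sign of all variables in the copy with index $i$ and $k-l=0$ preserves the dynamics and both indices. By uniqueness, the gains commute with this change of signs. They are therefore block diagonal with respect to that copy and its complement. Their restriction is an equilibrium of $\mathcal P_i$, a contradiction. ∎

The chains also show that the constant in (6) is optimal.

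**Theorem 4.** *Let $0<\sigma<\gamma$ and $0\le\rho\le\gamma$. Consider all plants with $\gamma_*\le\sigma$ that have a regular equilibrium. If $\rho>\sigma$, the smallest constant $\kappa$ such that $Y(0)\le\kappa P(0)$ for all of them is*
$$
\kappa=\frac{\rho^2}{\rho^2-\sigma^2}.
$$
*If $\rho\le\sigma$, no finite constant exists.*

*Proof.* The upper bound is (6). If $\rho=\gamma$, it is attained by $\mathcal P_0$ with its dynamics changed to $x(1)=x(0)+\sigma v(0)$.

Let $\rho<\gamma$. Apply Lemma 5 with $c<\max(\rho,\sigma)^{-2}$ and $\varepsilon<\sigma^2$. Form a chain of $m=\lfloor(\sigma^2-\varepsilon)/\eta\rfloor$ blocks, stopping earlier if the values leave the disc of radius $\delta$. By (15), $\gamma_*\le\sigma$ and $P(0)\le\eta$.

If we stop early, then $Y(0)\ge\delta/\sqrt2$, because $0\le X(0)\le Y(0)$. Otherwise (16) applies. Thus every valid constant satisfies
$$
\kappa\ge\min\Big\{\frac{\delta}{\sqrt2\,\eta},\ \frac1{1-cm\eta}\Big\}.
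$$
Let $\eta\to0$, then $\varepsilon\to0$, and finally $c\uparrow\max(\rho,\sigma)^{-2}$. ∎

**Remark 3.** Li et al. (2026, Remark 10) warn against obtaining the $H_2$ design by taking $\rho=0$ and $\gamma\to\infty$. For a fixed plant and fixed $\rho$, this limit does exist. Divide the second row of (4) by $\gamma^2$. Backward induction then gives a regular equilibrium for large $\gamma$, with $K_1=O(\gamma^{-2})$ and $X(k),Y(k)\to P(k)$ in norm. What fails is uniformity over plants with $\gamma_*\le\sigma$. By Theorem 4, increasing $\gamma$ alone never improves the worst-case ratio. Within the wedge, that ratio tends to $1$ exactly when $\rho\to\infty$.

## 6. Conclusion

For $0<\sigma<\gamma$, the bound $\gamma_*\le\sigma$ guarantees existence of a subgame-perfect linear feedback equilibrium precisely when $\sigma\le\rho\le\gamma$. The same holds for uniqueness. The $H_\infty$ design lies on the boundary of this region, and the usual mixed design $\rho=0$ lies outside it. Any choice $\gamma_*<\rho\le\gamma$ gives a uniquely defined controller with attenuation below $\gamma$ and the cost bound (6).

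The counterexamples use long horizons and many states, and we have not tried to minimize either. Stationary equilibria on an infinite horizon are not treated here.

## Appendix

**Proof of Lemma 3.** The matrix $S$ is a convex combination of powers of the truncated shift. Hence $\|S\|\le1$ and $\|S_0\|\le1$.

We use Hilbert's inequalities (Hardy, Littlewood and Pólya, 1952): the matrix $(1/(i-j))_{i\ne j}$ with zero diagonal and the matrix $(1/(i+j-1))_{i,j\ge1}$ both have norm at most $\pi$. The first gives $\|\Delta\|\le\pi/\ell$ for $\Delta=S^*-S$. Since $\ell\ge\log n$, this proves (a).

Direct summation gives $\langle Se,e\rangle=1-(n-1)/(n\ell)$. Therefore $\|S^*e-e\|^2\le2/\ell$, which proves (b).

For (c), put $T=\ell S$ and
$$
T_1=\Big(\frac1{k-i}\Big)_{1\le i\le n,\ k>n},\qquad T_2=\Big(\frac1{i-k}\Big)_{1\le i\le n,\ k\le0}.
$$
Both $T^*T+T_1T_1^*$ and $TT^*+T_2T_2^*$ have $(i,j)$ entry
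$$
\sum_{r\ge1}\frac1{r(r+|i-j|)}.
$$
The second Hilbert inequality gives $\|T_1\|,\|T_2\|\le\pi$. Consequently
$$
\|S\Delta-\Delta S\|=\|SS^*-S^*S\|\le\pi^2/\ell^2.
$$

For fixed $i,j\ge0$ with $i+j\ge1$, expanding $S^*=S+\Delta$ now gives
$$
(S^*)^iS^j=S^{i+j}+iS^{i+j-1}\Delta+O(\ell^{-2}).
$$
Apply the same formula to $(S^*)^{i+j}$ and eliminate the term containing $\Delta$:
$$
(S^*)^iS^j=\frac j{i+j}S^{i+j}+\frac i{i+j}(S^*)^{i+j}+O(\ell^{-2}).
$$
Tensoring with $f_i^*g_j$ and summing yields
$$
f(S)^*g(S)=I\otimes f(0)^*g(0)+\psi(S)+Q+O(\ell^{-2}),
$$
where $\psi(S)$ is strictly lower and $Q$ is strictly upper block triangular.

Taking the block diagonal part does not increase the norm. Taking the strictly lower part increases it by a factor of at most $\lceil\log_2n\rceil$. Indeed, repeated bisection of the index set writes that part as a sum of this many matrices, each made of submatrices on disjoint rows and disjoint columns. The remainder therefore contributes $O(\ell^{-2}\log n)=o(1)$ to either part. This proves (c). ∎
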